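# Network partitioning in linear time for well-separated clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the factor $\ln n$ in the running time of spectral and message-passing partitioning methods can be removed when the clusters are well separated. Consider any graph without isolated nodes whose normalized Laplacian eigenvalues satisfy $\nu_k\le a\gamma$ and $\nu_{k+1}\ge\gamma$ with $a<1/2$, and whose first $k$ eigenvectors span a space with no localized vector. For fixed $k,a,\gamma$ and fixed accuracy, we approximate this space with probability $0.95$ in expected time $O(|E|/d_{\min})$, which is $O(n)$ for regular graphs of any degree. We also treat the two-block Stochastic Block Model (SBM) with a fixed ratio of block sizes, common expected degree $d$ and fixed contrast $\theta$. If $d$ is fixed and $d\theta^4>1$, we find a partition with the prescribed sizes that is correlated with the blocks in time $O(n)$. If $d\ge C\ln(1/\delta)$, we reach relative error $\delta$ in time $O(n\ln(1/\delta))$. This improves, on the random graph itself, the bound $O(nd/\delta)$ that Avrachenkov and Mironov obtained for its mean-field version.**

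## I. Introduction

Avrachenkov and Mironov [1] studied how to split a network into two clusters of prescribed sizes. Their algorithm starts from a random colouring and greedily swaps the colours of random pairs of nodes. They analysed it on the mean-field SBM, where the adjacency matrix is replaced by its expectation. There, $O(n/\delta)$ expected steps bring it within relative error $\delta$ of a local optimum. On a graph of average degree $d$ this would mean time $O(nd/\delta)$, which is linear in the input. They left the random graph open, and identified the escape from the uninformative start as the difficult phase.

This phase is an obstacle for other methods too. A random vector has correlation about $n^{-1/2}$ with the clusters. When degrees are bounded and uninformative, a pass over the graph multiplies this correlation only by a constant. We recall three classes of methods.

The first class is spectral. The power and Lanczos methods use order $\ln n$ matrix-vector products at a constant gap [2], and for general matrices this many are necessary [3]. Accordingly, the fast algorithms for well-clustered graphs take nearly linear time [4, 5].

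The second class is designed for the SBM. With the contrast $\theta$ defined in Section II, a correlated partition can be found when $d\theta^2>1$ [6, 7], in time $O(n\ln n)$ [8]. Time linear in $|E|$ is known for denser graphs [9], and time $O(|E|\log^*n)$ for a single hidden community, where degrees are informative [10].

The third class consists of sublinear testers and oracles based on collisions of random walks [11, 12, 13, 14]; see also the recent work [15]. The oracles spend time $n^{\Omega(1)}$ per node, so they do not label the whole graph in linear time.

We prove the following results.

- For an arbitrary graph with a constant spectral gap of ratio greater than two and delocalized bottom eigenvectors, a fixed number of these eigenvectors can be approximated in linear time (Theorem IV.4). This gives linear-time clustering of graphs with a fixed number of large, well-separated clusters (Corollary IV.5).
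- In the SBM with fixed parameters and $d\theta^4>1$, a correlated partition with the prescribed sizes can be found in time $O(n)$ (Theorem V.4).
- For a fixed size ratio and contrast, relative error $\delta$ takes time $O(n\ln(1/\delta))$ once $d\ge C\ln(1/\delta)$ (Theorem V.5). So if $d\to\infty$, almost exact recovery takes time $O(n\omega)$ for any $\omega\to\infty$.
- For equal blocks and $1\le d\le\ln n$, the swap algorithm of [1] needs $\Omega(n\ln n/d)$ steps (Proposition V.6). Its mean-field bound therefore fails on the random graph when $d=o(\ln n)$.

To our knowledge, no $o(n\ln n)$ algorithm was known for the first two tasks on graphs of bounded average degree.

Our method is a power iteration in which every step works at a different scale. Early steps apply a long walk and touch few nodes, while late steps apply a short walk and touch many. The costs form a geometric series, and the gains multiply to a power of $n$ after $O(\sqrt{\ln n})$ steps.

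Several ingredients are borrowed. Collision estimates come from [11]–[14]. Counting edges between two spheres is the statistic of Abbe and Sandon [16], whose $O(n^{1+\epsilon})$ algorithm assumes, among other conditions, $d\theta^4>4$. Power iterations with noise or random sparsification are studied in [17, 18], and multilevel partitioning is a standard heuristic [19]. What is new is the schedule of scales and the resulting linear bounds.

## II. Graphs with a spectral gap and SBM

Arithmetic operations and draws from standard distributions have unit cost. So does reading the degree or the $i$-th neighbour of a node. The algorithms are given the parameters in their hypotheses. We write "whp" for "with probability tending to one".

Let $G=(V,E)$ have $n$ nodes, none of them isolated. Put
$$\pi_v=\frac{\deg v}{2|E|},\qquad N=\frac1{\min_v\pi_v}=\frac{2|E|}{d_{\min}}.$$
Thus $n\le N\le2|E|$, and $N=n$ for regular graphs. We use the inner product $\langle x,y\rangle=\sum_v\pi_vx_vy_v$, its norm $\|x\|$, and $\|x\|_1=\sum_v\pi_v|x_v|$.

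Let $P$ be the transition matrix of the simple random walk. The Laplacian $\Delta=I-P$ has eigenvalues $0=\nu_1\le\dots\le\nu_n\le2$ and orthonormal eigenvectors $\psi_i$. Let $\Pi$ be the orthogonal projection on $U=\operatorname{span}(\psi_1,\dots,\psi_k)$, and let $\Pi^\perp=I-\Pi$. Our assumptions are
$$\nu_k\le a\gamma,\qquad \nu_{k+1}\ge\gamma>0,\qquad 0<a<1/2, \tag{1}$$
$$\|\psi\|_1\ge\beta\|\psi\|\quad\text{for all }\psi\in U. \tag{2}$$
Condition (2) excludes localized vectors. It plays the role of a lower bound on the cluster sizes.

In the SBM of [1], $V=V_1\sqcup V_2$ with $|V_i|=n_i$ and $n_2/n_1=\alpha\ge1$, and the expected degrees are equal. Put $\varphi_v=\sqrt\alpha$ on $V_1$ and $\varphi_v=-1/\sqrt\alpha$ on $V_2$, and write $\varphi(S)=\sum_{v\in S}\varphi_v$. Then $\varphi(V)=0$ and $\sum_v\varphi_v^2=n$. Edges are independent, with
$$\mathrm P(\{u,v\}\in E)=p(1+\theta\varphi_u\varphi_v),\qquad p=d/n. \tag{3}$$
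In the notation of [1], $p_1=p(1+\theta\alpha)$, $p_2=p(1+\theta/\alpha)$ and $q=p(1-\theta)$. Throughout, $\alpha$ and the *contrast* $\theta\in(0,1)$ are fixed. We write $e(S,S')$ for the number of edges between $S$ and $S'$.

## III. Description of the algorithms

### A. Arbitrary graphs

Let $H^t=\exp(-t\Delta/\gamma)$. This is the transition operator of a walk with a Poisson$(t/\gamma)$ number of steps. By (1), its eigenvalues lie in $[e^{-at},1]$ on $U$ and in $[0,e^{-t}]$ on $U^\perp$.

Put $\chi_v=\mathbf 1_v/\pi_v$ and $g_{v,t}=H^t\chi_v$. Then $\|\chi_v\|^2\le N$ and $\langle g_{v,t},x\rangle=(H^tx)_v$.

A *$t$-cloud* at $v$ is the vector $\hat g=r^{-1}\sum_{i=1}^r\chi_{w_i}$, where $r=\lceil e^{2t}\rceil$ and the $w_i$ are the endpoints of independent such walks from $v$. By reversibility, $\mathrm E\hat g=g_{v,t}$.

A *$(t,m)$-sketch* is the operator
$$Sx=\frac1m\sum_{i=1}^m\langle\hat g_i',x\rangle\,\hat g_i,$$
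where $v_1,\dots,v_m$ are drawn independently from $\pi$, and $\hat g_i,\hat g_i'$ are independent $t$-clouds at $v_i$.

**Algorithm 1** (input $G,k,a,\gamma,\delta$)

1. Set $b=1-2a$, $t_0=\lceil6/b\rceil$, $T=t_0+\lceil2\sqrt{(\ln N)/b}\rceil$ and $F=2000e^{2t_0}k/\delta$.
2. Set $t_*=(1/2-b/4)\ln N$ and $M=\lceil N^{b/4}\rceil$. Draw $v_1,\dots,v_M$ from $\pi$, and a $t_*$-cloud $\hat g_i$ at each $v_i$.
3. For $j\le k$, set $y_j=\sum_i\Gamma_{ij}\hat g_i$, with independent standard Gaussian $\Gamma_{ij}$.
4. For $t=T,T-1,\dots,t_0$, draw a fresh $(t,m_t)$-sketch $S$ with $m_t=\lceil FNe^{-(2+b)t}\rceil$, and replace every $y_j$ by $Sy_j$.
5. Return an orthonormal basis $f_1,\dots,f_k$ of the span of the $y_j$.

### B. Sparse SBM

A sparse SBM has isolated nodes and localized eigenvectors, so it needs a separate treatment. We replace clouds by the last layers of disjoint search trees.

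Initially all nodes are *free*. To *grow a cell of depth $\ell$ with cap $K$*, let $\Lambda_0$ consist of the first free node, called the root. For $i<\ell$, let $\Lambda_{i+1}$ be the set of free neighbours of $\Lambda_i$. A node stops being free when it enters a layer. If $|\Lambda_i|>Kd^i$ for some $i\le\ell$, we stop, and both the later layers and the cell are empty. Otherwise the cell is $\Lambda_\ell$.

**Algorithm 2** (input $G,\alpha,\theta,d$ with $d\theta^4>1$)

1. Set $h=\sqrt{d\theta^4}$ and $L=4\lceil2\sqrt{\ln n/\ln h}\rceil$. Take the constants $A,\eta$ from Proposition V.2.
2. For $\ell=L,\dots,1$, grow $m_\ell=\lfloor\eta n(hd)^{-\ell}\rfloor$ cells of depth $\ell$ with cap $K_\ell=A(\ell+1)^2$. They form level $\ell$.
3. The $m_0$ remaining free nodes, as singletons, form level $0$.
4. Give the cells of level $L$ independent standard Gaussian values $y_L(Q)$.
5. For $\ell=L,\dots,1$ and every cell $Q'$ of level $\ell-1$, set
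$$y_{\ell-1}(Q')=\sum_{Q\text{ of level }\ell}\big(e(Q,Q')-p|Q||Q'|\big)\,y_\ell(Q).$$
6. Return $y_0$, extended by zero to $V$.

The intuition is as follows. A cell of depth $\ell$ has about $d^\ell$ nodes, and $|\varphi(Q)|$ is about $(d\theta)^\ell$. A level covering a fraction $f$ of the graph then reduces the noise-to-signal ratio by a factor of about $f(d\theta^4)^\ell$. With $f$ of order $h^{-\ell}$, the fractions are summable and the gains multiply to about $h^{L^2/2}$.

## IV. Running time for arbitrary graphs

In this section (1) and (2) hold, $a$ is fixed, $b=1-2a$, $0<\delta\le1$, and
$$k,\ 1/\beta,\ 1/\delta\le N^c \tag{4}$$
for a sufficiently small $c=c(a)>0$. Constants in exponents written $O(c)$ are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put $\kappa=\max_v\|\Pi\chi_v\|^2$.

**Proposition IV.1.** *We have $\kappa\le4\beta^{-2}N^a$.*

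*Proof.* Take $t=\frac12\ln N$ and $g=g_{v,t}$. Then $\|g\|_1=1$ and $\|\Pi^\perp g\|_1\le\|\Pi^\perp g\|\le e^{-t}\sqrt N=1$. Hence $\beta\|\Pi g\|\le\|\Pi g\|_1\le2$. On the other hand, $\|\Pi g\|\ge N^{-a/2}\|\Pi\chi_v\|$. □

The next estimate is the source of the speed-up. Noise already present in $x$ is damped twice: once by the cloud that reads $x$, and once by the cloud that writes the result.

**Proposition IV.2.** *A $t$-cloud at any node $v$ satisfies*
$$\mathrm E\|\Pi^\perp\hat g\|^2\le2Ne^{-2t},\qquad \mathrm E\|\Pi(\hat g-g_{v,t})\|^2\le\kappa e^{-2t}. \tag{5}$$
*A $(t,m)$-sketch satisfies $\mathrm ES=H^{2t}$. Moreover, for every $x$, with $B(x)=\|\Pi x\|^2+2e^{-2t}\|x\|^2$,*
$$\mathrm E\|\Pi^\perp(S-H^{2t})x\|^2\le\frac{2Ne^{-2t}}mB(x),\qquad \mathrm E\|\Pi(S-H^{2t})x\|^2\le\frac\kappa mB(x). \tag{6}$$

*Proof.* A cloud is an average of $r\ge e^{2t}$ independent vectors $\chi_w$, each with $\|\chi_w\|^2\le N$ and $\|\Pi\chi_w\|^2\le\kappa$. Its mean satisfies $\|\Pi^\perp g_{v,t}\|^2\le Ne^{-2t}$. This gives (5). By convexity, we also always have $\|\Pi\hat g\|^2\le\kappa$.

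Next, $\mathrm ESx=\sum_v\pi_v(H^tx)_vH^t\chi_v=H^{2t}x$. If $v$ has law $\pi$, so does the endpoint of a walk from $v$. Therefore
$$\mathrm E\langle\hat g',x\rangle^2\le\|H^tx\|^2+\|x\|^2/r\le B(x).$$
Given $v$, the two clouds are independent, and our bounds on $\hat g$ are uniform in $v$. So the two projections of one summand of $Sx$ have second moments at most $2Ne^{-2t}B(x)$ and $\kappa B(x)$. Averaging $m$ independent summands gives (6). □

Let $X$ be a $k$-dimensional space on which $\Pi$ is injective. It has a unique basis with $\Pi x_j=\psi_j$, and we measure its error by
$$R(X)=\sum_j\|\Pi^\perp x_j\|^2.$$
If $y_1,\dots,y_k$ span $X$ and $Y=(\langle\psi_i,y_j\rangle)_{ij}$, then a change of basis gives
$$R(X)\le\|Y^{-1}\|^2\sum_j\|\Pi^\perp y_j\|^2. \tag{7}$$

**Proposition IV.3.** *Whp the span $X$ of the vectors in line 3 of Algorithm 1 has $R(X)\le R_*$, where $R_*=N^{1/2+O(c)}$.*

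*Proof.* Let $\Psi(v)=(\psi_1(v),\dots,\psi_k(v))^\top$. Under $\pi$, the event $|\Psi(v)|^2>4k/\beta^2$ has probability at most $\beta^2/4$. Set $\Psi$ to zero on this event. By Cauchy–Schwarz and (2), each unit $\psi\in U$ keeps $\|\cdot\|_1$-norm at least $\beta/2$. So the truncated vector has second moment matrix at least $(\beta^2/4)I$.

The empirical version of this matrix over $v_1,\dots,v_M$ has mean squared Frobenius error at most $(4k/\beta^2)^2/M=o(\beta^4)$. Removing the truncation only increases the empirical matrix. Hence, whp,
$$\sum_i\Psi(v_i)\Psi(v_i)^\top\succeq(M\beta^2/8)I.$$

It follows that the $k\times M$ matrix $(\langle\psi_j,g_{v_i,t_*}\rangle)$ has squared least singular value at least $M\beta^2N^{-a}/8$. Let $Z=(\langle\psi_j,\hat g_i\rangle)$. By (5) and Proposition IV.1, the mean squared Frobenius distance between the two matrices is at most
$$M\kappa N^{-1+b/2}\le MN^{-a-b/2+O(c)}.$$
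So, whp, $ZZ^\top\succeq MN^{-a-O(c)}I$.

Given $Z$, we have $Y=Z\Gamma=(ZZ^\top)^{1/2}\Gamma'$, where $\Gamma'$ is a standard Gaussian $k\times k$ matrix. The distance from a row of $\Gamma'$ to the span of the other rows is the absolute value of a standard Gaussian. Whp all these distances exceed $N^{-2c}$. Their reciprocals are the column norms of $\Gamma'^{-1}$, so $\|Y^{-1}\|^2\le N^{a+O(c)}/M$.

Finally, (5) gives $\mathrm E\sum_j\|\Pi^\perp y_j\|^2\le2kMN^{b/2}$. Markov's inequality and (7) finish the proof, since $a+b/2=1/2$. □

**Theorem IV.4.** *For every $a\in(0,1/2)$ there is $c>0$ with the following property. If (1), (2) and (4) hold, $0<\delta\le1$, and $N$ is large enough, then with probability at least $0.95$ Algorithm 1 returns orthonormal vectors $f_1,\dots,f_k$ with*
$$\sum_{j=1}^k\|\Pi^\perp f_j\|^2\le\delta.$$
*Its expected running time is*
$$O\!\left(\frac k\delta\Big(k+\frac1\gamma\Big)\frac{|E|}{d_{\min}}\right),$$
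*with a constant depending only on $a$.*

*Proof.* **One step.** Consider step $t$, applied to a space with error $R$. The new space does not depend on the choice of basis, so we may use the basis with $\Pi x_j=\psi_j$. For this basis,
$$\sum_jB(x_j)\le3k+2e^{-2t}R.$$
Call the step *good* if $\sum_j\|\Pi(S-H^{2t})x_j\|^2\le e^{-4at}/4$. In that case the matrix $(\langle\psi_i,Sx_j\rangle)$ is within $e^{-2at}/2$ of a diagonal matrix with entries at least $e^{-2at}$. Its inverse therefore has norm at most $2e^{2at}$.

By (6) and (7), the new error $R'$ satisfies
$$\mathrm E[R';\text{good}]\le4e^{4at}\Big(e^{-4t}R+\frac{2e^{bt}}F\big(3k+2e^{-2t}R\big)\Big)\le20e^{-bt}R+\frac{24ke^{2t}}F.$$
Here we used $4a+b=2-b$ and $F\ge1$. For $t\ge t_0$ we have $20e^{-bt}\le e^{-bt/2}\le e^{-3}$.

**All steps.** Condition on a start satisfying Proposition IV.3. Let $\rho_t$ be the expectation of the error after step $t$, restricted to the event that all steps so far were good. Downward induction gives
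$$\rho_t\le R_*\prod_{s=t}^Te^{-bs/2}+\frac{48ke^{2t}}F. \tag{8}$$
Since $e^T=N^{o(1)}$, we have $m_t\ge N^{1-o(1)}$ and $\rho_t\le N^{1/2+O(c)}$. Put $\rho_{T+1}=R_*$. By (6) and Markov's inequality, step $t$ is the first bad step with probability at most
$$\frac{4e^{4at}\kappa(3k+2\rho_{t+1})}{m_t}\le N^{a-1/2+O(c)}.$$
For small $c$, all steps are therefore good whp.

By the choice of $T$, the product in (8) is at most $1/N$ at $t=t_0$. Thus $\rho_{t_0}\le(0.024+o(1))\delta$. By Markov's inequality, the final error is at most $\delta$ with overall probability at least $0.95$. The basis $(x_j)$ of the final space has Gram matrix at least $I$. Hence every orthonormal basis of that space satisfies $\sum_j\|\Pi^\perp f_j\|^2\le R\le\delta$.

**Running time.** After $O(n)$ preprocessing, the alias method samples from $\pi$ in constant time. We store vectors in arrays together with lists of their nonzero positions, so clearing a vector costs no more than writing it.

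Step $t$ uses $O(FNe^{-bt})$ walks. Each takes expected time $O(t/\gamma)$ to simulate and time $O(k)$ to process. Summing over $t$ gives $O(FN(k+1/\gamma))$. The start uses $O(N^{1-b/4})$ walks of expected length $O(\ln N/\gamma)$, and the final orthonormalization costs $O(nk^2)$. Both fit within the stated bound. □

We pass from eigenvectors to clusters by a standard argument, as in [4]. The conductance of a set $S$ is $e(S,V\setminus S)/\sum_{v\in S}\deg v$.

**Corollary IV.5.** *Fix $k\ge2$, $\gamma>0$, $\beta_0>0$ and $0<\epsilon\le\beta_0/(2048k)$. Suppose that $\nu_{k+1}\ge\gamma$ and $V=V_1\sqcup\dots\sqcup V_k$, where each $V_i$ has $\pi(V_i)\ge\beta_0$ and conductance at most $\epsilon\gamma/2$. For large $N$, in expected time $O(|E|/d_{\min})$ and with probability at least $0.9$, one can recover this partition outside a set of $\pi$-measure at most $512k\epsilon$.*

*Proof.* Let $J$ be the span of the cluster indicators. Every $f\in J$ satisfies $\langle f,\Delta f\rangle\le\epsilon\gamma\|f\|^2$, because $(f_u-f_v)^2\le2f_u^2+2f_v^2$ on the cut edges. Hence $\nu_k\le\epsilon\gamma$, and all principal angles between $J$ and $U$ have squared sine at most $\epsilon$.

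On $J$ we have $\|f\|_1\ge\sqrt{\beta_0}\|f\|$. So (2) holds with $\beta=\sqrt{\beta_0(1-\epsilon)}-\sqrt\epsilon\ge\sqrt{\beta_0}/2$.

Apply Theorem IV.4 with $a=1/4$ and $\delta=\epsilon$. The squared sines of the angles between the output space and $J$ sum to at most $4k\epsilon$. Thus $J$ has an orthonormal basis $(f_j')$ with $\sum_j\|f_j-f_j'\|^2\le8k\epsilon$.

The map $v\mapsto(f_j'(v))_j$ takes a constant value $z_i$ on $V_i$. The $z_i$ are orthogonal and $|z_i|^2=1/\pi(V_i)$, so they are at distance at least $2$ from one another. Embed each node as $(f_j(v))_j$, and call $v\in V_i$ *typical* if it lands within $1/8$ of $z_i$. The other nodes have measure at most $512k\epsilon\le\beta_0/4$.

Sample $\lceil\ln N\rceil$ nodes from $\pi$. Call a sampled point *heavy* if at least a fraction $\beta_0/2$ of the sample lies within $1/4$ of it. Whp every cluster supplies a typical heavy point, and every heavy point is within $3/8$ of some $z_i$. A maximal set of heavy points with mutual distances above $3/4$ then has exactly one point near each $z_i$. Assigning each node to the nearest of these points classifies all typical nodes correctly. □

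## V. Running time for SBM

Until Theorem V.5, $d$ is fixed and $h^2=d\theta^4>1$. In particular, $d\theta>d\theta^2>1$. Positive constants $c,C$ depend only on $\alpha,\theta,d$ and may change from line to line.

The growth of cells examines only pairs formed by a free node and a node of the layer being expanded. No pair is examined twice, and nodes of cells are never expanded. Consequently, given the whole growth process, the edges between cells are still independent with law (3).

**Proposition V.1.** *Let $K\ge1$, $(\ell+1)Kf\le1$ and $d^\ell\le fn$. Suppose that the set $W$ of non-free nodes satisfies*
$$|W|\le fn,\qquad|\varphi(W)|\le f\theta^\ell n \tag{9}$$
*when we start a cell $Q$ of depth $\ell$, with cap $K$ and root $v$. Then, conditionally on the past, $\mathrm E|\Lambda_i|\le d^i$ and $\mathrm E\varphi(\Lambda_i)^2\le C(d\theta)^{2i}$ for $i\le\ell$, and*
$$\left|\frac{\mathrm E\varphi(Q)}{(d\theta)^\ell}-\varphi_v\right|\le C(\ell+1)\big(Kf+K^{-1/2}\big). \tag{10}$$

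*Proof.* Every expected degree is at most $d$, which gives the first bound.

Suppose that $\Lambda_i$ is expanded. Write $Z=|\Lambda_i|\le Kd^i$, and let $W_i$ be the current non-free set. Free nodes $w$ join the next layer independently, with probabilities
$$1-\exp\big(-pZ-p\theta\varphi_w\varphi(\Lambda_i)+O(p^2Z)\big).$$
This probability depends only on $\varphi_w$, which takes two values. So it can be written as $P_0+P_1\varphi_w$. By the mean value theorem,
$$P_0=O(pZ),\qquad P_1=p\theta\varphi(\Lambda_i)(1+O(pZ))+O(p^2Z).$$
Over the free nodes, $\varphi_w$ sums to $-\varphi(W_i)$ and $\varphi_w^2$ sums to $n(1+O(Kf))$. Also $pZ=O(Kf)$. The conditional mean of $\varphi(\Lambda_{i+1})$ is therefore
$$d\theta\,\varphi(\Lambda_i)(1+O(Kf))+O\big(Z(1+|\varphi(W_i)|)/n\big).$$

Put $\mu_i=\varphi(\Lambda_i)/(d\theta)^i$. We have $|\varphi(W_i)|\le f\theta^\ell n+\sum_{j\le i}(d\theta)^j|\mu_j|$ and $\theta^{-i}\le d^i\le fn$. Hence
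$$\mathrm E[\mu_{i+1}\mid\text{past}]=\mu_i\mathbf 1\{|\Lambda_i|\le Kd^i\}+O(Kf)\Big(1+\sum_{j\le i}(d\theta)^{j-i}|\mu_j|\Big). \tag{11}$$
The conditional variance is at most $C|\Lambda_i|(d\theta)^{-2i}$, whose mean is at most $C(d\theta^2)^{-i}$. Thus $r_i=\max_{j\le i}(\mathrm E\mu_j^2)^{1/2}$ satisfies
$$r_{i+1}\le r_i+CKf(1+r_i)+C(d\theta^2)^{-i/2}.$$
Since $(\ell+1)Kf\le1$, we get $r_\ell\le C$.

By Cauchy–Schwarz and Markov, $\mathrm E\big[|\mu_i|;|\Lambda_i|>Kd^i\big]\le CK^{-1/2}$. Taking expectations in (11), summing over $i$, and using this bound also for the last layer gives (10). □

Let $\xi_\ell=(\varphi(Q))_Q$ be the vector indexed by the cells of level $\ell$. Below, $|x|$ is the Euclidean norm and $|x|_4$ the $\ell^4$ norm.

**Proposition V.2.** *There are constants $A,\eta$ such that, whp, $m_0\ge n/2$ and $|\xi_\ell|^2\ge c\,m_\ell(d\theta)^{2\ell}$ for all $0\le\ell\le L$.*

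*Proof.* At level $\ell$ we apply Proposition V.1 with $K=K_\ell$ and $f=C_0\eta h^{-\ell}$. The constant $C_0$ is specified below and does not depend on $A$ or $\eta$. Choose $A$ large and then $\eta$ small. Since $(\ell+1)^3h^{-\ell}$ is bounded, we can ensure for every $\ell$ that $(\ell+1)Kf\le1$, that $f\le1/2$, and that the right side of (10) is at most $1/(2\sqrt\alpha)$. The condition $d^\ell\le fn$ holds because $e^L=n^{o(1)}$.

Stop the process if (9) fails at the start of a cell. Before that time, a tree of depth $j$ has the following conditional properties:

- its expected number of nodes is at most $Cd^j$;
- the expected absolute value of its contribution to $\varphi(W)$ is at most $C(d\theta)^j$;
- its cell satisfies $\mathrm E|\varphi(Q)|\ge(d\theta)^j/(2\sqrt\alpha)$.

All three random quantities have conditional second moments at most $n^{o(1)}$, and there are at most $n$ trees. By Doob's inequality, whp all their partial sums stay within $n^{2/3}$ of the sums of their conditional means.

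On this event, throughout level $\ell$,
$$|W|\le C\eta n\sum_{j\ge\ell}h^{-j}+n^{2/3},\qquad|\varphi(W)|\le C\eta n\sum_{j\ge\ell}(\theta/h)^j+n^{2/3}.$$
For a suitable $C_0\ge1$ and large $n$, these bounds imply (9). So the process is never stopped, and $m_0\ge n/2$.

Since $m_\ell=n^{1-o(1)}$, we also get $\sum_Q|\varphi(Q)|\ge m_\ell(d\theta)^\ell/(3\sqrt\alpha)$ at each level $\ell\ge1$. Cauchy–Schwarz gives the claim. At level $0$ it follows from $\varphi_v^2\ge1/\alpha$. □

**Proposition V.3.** *Whp the output $y$ of Algorithm 2 is nonzero and satisfies $|y\cdot\varphi|\ge c\,|y|\sqrt n$.*

*Proof.* Condition on a growth process satisfying Proposition V.2. Put $\bar\xi_\ell=\xi_\ell/|\xi_\ell|$ and $a_\ell=p\theta|\xi_\ell||\xi_{\ell-1}|$. Then $a_\ell\ge c(d\theta^2/h)^\ell\ge c$. The matrices
$$B_\ell(Q',Q)=\frac{e(Q,Q')-p|Q||Q'|}{a_\ell}$$
have independent entries, also across levels, and $\mathrm EB_\ell=\bar\xi_{\ell-1}\bar\xi_\ell^\top$. Each entry has variance at most $\sigma_\ell^2=CpK_\ell^2d^{2\ell}/a_\ell^2$, and
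$$m_{\ell-1}\sigma_\ell^2\le\frac{CK_\ell^2d^{2\ell}}{p\,m_\ell(d\theta)^{4\ell}}\le C(\ell+1)^4h^{-\ell}=:\epsilon_\ell.$$

We use two facts, valid for any fixed $C'$. First, a product of $i$ consecutive factors $C'\epsilon_j$ is $O(2^{-i})$. Second, by the choice of $L$, the products of these factors over $L/4<j\le L/2$ and over $L/2<j\le L$ are both at most $n^{-2}$ for large $n$.

Normalize $x_L=y_L/(\bar\xi_L\cdot y_L)$. Whp $|x_L|^2\le Lm_L$, and we condition on such an $x_L$. Let $x_{\ell-1}=B_\ell x_\ell$, so that $x_0$ is a multiple of $y_0$. With $s_\ell=\bar\xi_\ell\cdot x_\ell$, we can write
$$x_{\ell-1}=s_\ell\bar\xi_{\ell-1}+w_{\ell-1}.$$
Given the past, $w_{\ell-1}$ has independent centred coordinates of variance at most $\sigma_\ell^2|x_\ell|^2$. In particular, $s_L=1,s_{L-1},\dots,s_0$ is a martingale.

**Second moments.** Since $m_{\ell-1}\ge m_L$,
$$\mathrm E|x_{\ell-1}|^2\le\mathrm Es_\ell^2+\epsilon_\ell\mathrm E|x_\ell|^2,\qquad\mathrm Es_{\ell-1}^2\le\mathrm Es_\ell^2+\frac{\epsilon_\ell}{m_L}\mathrm E|x_\ell|^2.$$
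As long as $\mathrm Es_j^2\le2$ at the preceding levels, the first inequality gives
$$\mathrm E|x_\ell|^2\le C+Lm_L\prod_{j=\ell+1}^L\epsilon_j.$$
The increments in the second inequality then sum to at most $C/m_L+CL\epsilon_L=o(1)$. By induction, both bounds hold at every level.

Doob's inequality now shows that whp $s_\ell\in[1/2,2]$ for all $\ell$. Also $\mathrm E|x_\ell|^2\le C$ for $\ell\le L/2$, so whp $|x_\ell|^2\le L^2$ for all these $\ell$.

**Concentration.** The fourth cumulant of a sum of independent Bernoulli variables is at most its variance. Since $a_\ell\ge c$, whenever $|x_\ell|^2\le L^2$ we get
$$\mathrm E\big[|w_{\ell-1}|_4^4\mid x_\ell\big]\le m_{\ell-1}\big(3\sigma_\ell^4|x_\ell|^4+C\sigma_\ell^2|x_\ell|_4^4\big)\le n^{-1+o(1)}+C\epsilon_\ell|x_\ell|_4^4. \tag{12}$$
Cells have at most $n^{o(1)}$ nodes, so $|\bar\xi_\ell|_4^4\le n^{-1+o(1)}$.

Let $F_\ell$ be the expectation of $|x_\ell|_4^4$ restricted to the event that $|x_j|^2\le L^2$ for $\ell\le j\le L/2$. Then
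$$F_{L/2}\le L^4,\qquad F_{\ell-1}\le n^{-1+o(1)}+C\epsilon_\ell F_\ell.$$
Hence $F_\ell\le n^{-1+o(1)}$ for $\ell\le L/4$.

The conditional variance of $|w_{\ell-1}|^2$ is at most the left side of (12). By Chebyshev's inequality, whp $|w_{\ell-1}|^2\le\epsilon_\ell|x_\ell|^2+1$ for all $1\le\ell\le L/4$. For these $\ell$ we obtain
$$|x_{\ell-1}|^2\le10+2\epsilon_\ell|x_\ell|^2.$$
Iterating from $|x_{L/4}|^2\le L^2$ gives $|x_0|^2\le C$. Finally, $x_0\cdot\xi_0=s_0|\xi_0|\ge c\sqrt n$. □

A uniformly random set of $n_1$ nodes contains $n_1^2/n+o(n)$ nodes of $V_1$. We can now leave this uninformative level in linear time.

**Theorem V.4.** *Fix $\alpha\ge1$, $\theta\in(0,1)$ and $d$ with $d\theta^4>1$. There are $c>0$ and an algorithm that, whp, runs in time $O(n)$ and returns a set $S$ with*
$$|S|=n_1,\qquad\Big||S\cap V_1|-\frac{n_1^2}n\Big|\ge cn.$$

*Proof.* Algorithm 2 reads each adjacency list a bounded number of times. Its centring term needs only the sum $\sum_Q|Q|y_\ell(Q)$ at each level. So it takes time $O(n+|E|)$, which is $O(n)$ whp.

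Scale its output so that $|y|^2=n$. Then $|y\cdot\varphi|\ge c_0n$ for a constant $c_0>0$. Clip the entries to $[-\tau,\tau]$, where $\tau=2\sqrt\alpha/c_0$. This changes $y\cdot\varphi$ by at most $\sqrt\alpha\,n/\tau=c_0n/2$. Subtract the mean and divide by $2\tau$. Since $\varphi(V)=0$, the result $z\in[-1,1]^V$ satisfies $\sum_vz_v=0$ and $|z\cdot\varphi|\ge c_0n/(4\tau)$.

Put each $v$ in $S$ independently with probability $(1+z_v)n_1/n$. Whp $|S|=n_1+o(n)$ and $|\varphi(S)|\ge cn$. Add or remove $o(n)$ nodes to make $|S|=n_1$. For such a set,
$$\varphi(S)=\frac{1+\alpha}{\sqrt\alpha}\Big(|S\cap V_1|-\frac{n_1^2}n\Big),$$
which proves the claim. □

From now on $d$ may depend on $n$. One round of voting on unused edges turns correlation into accuracy.

**Theorem V.5.** *Fix $\alpha\ge1$ and $\theta\in(0,1)$. There is $C=C(\alpha,\theta)$ with the following property. If $0<\delta=\delta(n)<1/2$ and $d\ge C\ln(1/\delta)$, then whp one can find, in time $O(n\ln(1/\delta))$, a set of exactly $n_1$ nodes that differs from $V_1$ in at most $\delta n$ nodes. For $\alpha=1$ this is up to exchanging the blocks.*

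*Proof.* Let $d_0=2\theta^{-4}$ and $D=C_1\ln(1/\delta)$, and take $C$ so large that $d_0+D\le d$. Select each entry of each adjacency list independently with probability $(d_0+D)/d$, using geometric jumps. Keep an edge if it was selected from its endpoint of smaller index. Assign it to a graph $G_1$ with probability $d_0/(d_0+D)$, and otherwise to $G_2$. Whp this takes time $O(nD)$.

The graph $G_1$ is an SBM of degree $d_0$. Theorem V.4 gives a set $S$ of size $n_1$ with $|\varphi(S)|\ge cn$, where $c$ depends only on $\alpha$ and $\theta$. Whp all degrees in $G_1$ are at most $\ln n$.

Given $G_1$ and $S$, the pairs outside $G_1$ belong to $G_2$ independently, with probabilities $(D/n)(1+\theta\varphi_u\varphi_v)(1+O(1/n))$. So the number of $G_2$-neighbours of $v$ in $S$ has mean
$$D\Big(\frac{n_1}n+\theta\varphi_v\frac{\varphi(S)}n+o(1)\Big).$$
Split the nodes according to whether this number exceeds $Dn_1/n$. The means for the two blocks lie on opposite sides of this threshold, at distance $\Omega(D)$. By Chernoff's bound, each node falls on the wrong side with probability at most $e^{-c'D}$.

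Put $\delta'=\delta/2$ if $\alpha=1$, and $\delta'=\min\{\delta/2,(n_2-n_1)/(3n)\}$ otherwise. Choose $C_1$ so that $e^{-c'D}\le\delta\delta'$. Whp there are at most $\delta'n$ errors. For $\delta<1/\ln n$ this follows from Markov's inequality. Otherwise it follows from Chebyshev's inequality, since two error indicators share at most one pair and have covariance $O(D/n)$.

The smaller side therefore approximates $V_1$, or one of the two blocks if $\alpha=1$. Adjusting its size to $n_1$ at most doubles the error. □

Finally, we show that the swap algorithm of [1] does not achieve such bounds on sparse graphs. The argument is the usual one for local algorithms; compare [20].

**Proposition V.6.** *Let $\alpha=1$ and $1\le d\le\ln n$. There is an absolute $c>0$ such that, whp, all colourings $\sigma\in\{-1,1\}^V$ visited in the first $T=\lfloor cn\ln n/d\rfloor$ steps of the swap algorithm satisfy $|\sigma\cdot\varphi|=o(n)$.*

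*Proof.* By symmetry, we may take the blocks to be a uniformly random bisection. Generate the steps by drawing uniform pairs and skipping those of equal colour. Whp $T$ steps use at most $3T$ draws.

Fix $u\ne v$ and $t\le3T$. Start with $W=\{u,v\}$ and go through the draws $t,t-1,\dots,1$. Whenever the drawn pair meets $W$, read the lists of both its nodes, and add these nodes and their neighbours to $W$. The lists read, the draws and the initial colouring determine the colours $\sigma_t(u)$ and $\sigma_t(v)$ after draw $t$.

A draw meets $W$ with probability at most $2|W|/n$, and then adds at most $2d+1$ nodes in expectation. So $\mathrm E|W|\le2e^{18dT/n}\le2n^{1/10}$ for small $c$. Thus $|W|\le n^{1/5}$ except with probability $O(n^{-1/10})$.

While $|W|\le n^{1/5}$, condition on the exploration so far and on the blocks of the nodes in $W$. Up to total variation error $O(d^2n^{-4/5})$, a newly read list consists of the edges already known and a Poisson$(d)$ number of uniformly chosen nodes outside $W$. This description does not involve the blocks. Hence
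$$\mathrm E[\sigma_t(u)\sigma_t(v)\varphi_u\varphi_v]=O(n^{-1/10}),$$
and so $\mathrm E(\sigma_t\cdot\varphi)^2=O(n^{19/10})$. Apply Chebyshev's inequality at every $\lfloor n/\ln n\rfloor$-th draw. There are $O(\ln^2n)$ such times, and a single draw changes $\sigma\cdot\varphi$ by at most $4$. □

## VI. Conclusion and Future Research

The linear running time suggested by the mean-field analysis of [1] is attainable on the random graph for fixed contrast and large enough degree, though by a different algorithm. The multiscale iteration has the following advantages:

- it needs neither labelled nodes nor informative degrees;
- it applies to all graphs satisfying (1), (2) and (4), with no random model;
- for fixed parameters, its running time does not grow with the degree on regular graphs or on the SBM;
- on the SBM, it handles unbalanced blocks and meets the size constraints exactly.

It also has limitations:

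- it needs an eigenvalue ratio above two, or $d\theta^4>1$, and we do not prove that either condition is necessary;
- it is given the gap or the model parameters;
- its constants are large, and we have not tested it numerically.

The main open question is whether time $o(n\ln n)$ is possible in the remaining range $d\theta^4\le1<d\theta^2$. It would also be interesting to remove condition (2), so that very small clusters are covered.

## References

[1] K. Avrachenkov and M. Mironov, "Cluster-size constrained network partitioning," *ICPR*, 2020.

[2] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[3] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[4] R. Peng, H. Sun, and L. Zanetti, "Partitioning well-clustered graphs: Spectral clustering works!" *SIAM J. Comput.*, vol. 46, 2017.

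[5] P. Macgregor, "Fast and simple spectral clustering in theory and practice," *NeurIPS*, 2023.

[6] E. Mossel, J. Neeman, and A. Sly, "A proof of the block model threshold conjecture," *Combinatorica*, vol. 38, 2018.

[7] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," *STOC*, 2014.

[8] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[9] A. Condon and R. M. Karp, "Algorithms for graph partitioning on the planted partition model," *Random Structures and Algorithms*, vol. 18, 2001.

[10] B. Hajek, Y. Wu, and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," arXiv:1510.02786.

[11] O. Goldreich and D. Ron, "On testing expansion in bounded-degree graphs," ECCC TR00-020, 2000.

[12] A. Czumaj, P. Peng, and C. Sohler, "Testing cluster structure of graphs," *STOC*, 2015.

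[13] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres, "Testing graph clusterability: Algorithms and lower bounds," *FOCS*, 2018.

[14] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler, "Spectral clustering oracles in sublinear time," *SODA*, 2021.

[15] M. Wan and L. Xu, "The $\kappa\rho^2=1$ threshold: Noise breaks the birthday scale," arXiv:2612.04105.

[16] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient recovery algorithms," arXiv:1503.00609.

[17] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[18] L.-H. Lim and J. Weare, "Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra," *SIAM Review*, vol. 59, 2017.

[19] G. Karypis and V. Kumar, "A fast and high quality multilevel scheme for partitioning irregular graphs," *SIAM J. Sci. Comput.*, vol. 20, 1998.

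[20] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," arXiv:1404.6325.
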